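\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[sort,compress]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\title{A Short Proof of Equilibrium in the Options Market for Demand Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call options on load reduction give a load serving entity a recourse between the day-ahead and real-time markets. The main theorem of Muthirayan, Kalathil, Li, Poolla and Varaiya states that the market for these options has a competitive equilibrium, described by a threshold rule and three equations. We give a short proof, under their assumptions and for their model of a seller who takes the exercise states as given. It uses one formula for the buyer's cost and one application of the intermediate value theorem to an explicit function. The three equations hold at every interior equilibrium, and we show that they can fail on the boundary. If the marginal disutility of the first unit of curtailment is nonnegative and below the day-ahead price, the proof yields a continuum of equilibria in which options trade at a positive price. The same tools treat the spot market and, for sufficiently low strike prices, the redesigned options market of the same authors.
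\end{abstract}

\section{Introduction}

In a two-settlement electricity market, a \emph{Load Serving Entity} (LSE) commits to most of its energy a day ahead and covers any shortfall in real time. Its wind forecast improves between the two settlements, which makes load curtailment a useful recourse. Muthirayan \emph{et al.}~\cite{MKLPV} propose that an aggregator of flexible loads sell this recourse as call options. Their main theorem \cite[Theorem~2]{MKLPV} asserts that the resulting market has a competitive equilibrium, and characterizes it. This paper gives a short proof of that theorem.

\emph{Where does the difficulty lie?}
The argument in \cite{MKLPV} starts from prices and studies the quantities that the players choose in response. These quantities are defined only implicitly. Four lemmas are devoted to them, involving the Hessian of an integral whose regions of integration move, its positive definiteness, and the implicit function theorem. The final step, a change of sign in the excess demand, is argued on economic grounds.

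\emph{How can it be avoided?}
We start from a quantity instead. Fix the probability that all options are exercised, and let $r$ be the day-ahead purchase plus the number of options. The strike price, the option price, the number of options and the day-ahead purchase are then explicit functions of $r$, in that order. One scalar equation remains, and its signs at the two endpoints are visible by inspection.

\subsection{Our Contributions}
Theorems 1--3 below are numbered as in \cite{MKLPV}.
\begin{itemize}
\item First, we prove the main theorem (Theorem~\ref{thm:options}). The whole proof is in Section~\ref{pf:options} and uses no other result of this paper or of \cite{MKLPV}. It needs neither second derivatives of the LSE's cost nor uniqueness or continuity of its response. If the marginal disutility of the first unit of curtailment is nonnegative and below the day-ahead price, it gives an equilibrium with trade for every positive probability of full exercise.
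\item Second, we settle the scope of the statement. The three equations are stated in \cite{MKLPV} without qualification. We show that they always hold at some equilibrium, hold at every interior one, and can fail at boundary ones. We also show that an equilibrium exists when the aggregator anticipates how its offer affects exercise.
\item Third, we give brief proofs of existence and optimality for the spot market (Theorem~\ref{thm:spot}) and the redesigned options market (Theorem~\ref{thm:redesign}). In the latter, existence is proved for an explicit, nonempty range of strike prices.
\end{itemize}
We do not treat the design of the optimal strike price \cite[Theorem~4]{MKLPV}.

\subsection{Related Work}

\emph{Options for Demand Response}: Option contracts for interruptible service were studied by Gedra and Varaiya \cite{GV} and by Kamat and Oren \cite{KO}. The model and the three theorems considered here are due to \cite{MKLPV}, whose proof of the main theorem is the only earlier one we know. That proof also ends with the intermediate value theorem. What we add is the parameterization that makes the function explicit.

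\emph{Multi-stage Stochastic Decision}: Threshold rules that compare a price with the expected marginal value of energy are the basis of risk-limiting dispatch \cite{VWB,RBVW}.

\emph{Supply Contracts}: It is well known that the cost of a buyer who holds firm orders and options separates when written in cumulative quantities \cite{CELSY,MS}. Our formula \eqref{eq:split} is this idea with a forecast update included.

\emph{Standard Tools}: Writing a complementarity condition as the zero of a minimum is standard \cite{FP}. The optimality claims in Theorems~\ref{thm:spot} and~\ref{thm:redesign} use the argument of the first welfare theorem, as \cite{MKLPV} does for its Theorem~3.

Section~\ref{sec:prelim} sets out the model. Sections~\ref{sec:spot} and~\ref{sec:options} state the results for the spot and options markets. Section~\ref{sec:case} works through an example, Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains the proofs.

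\section{Preliminaries}
\label{sec:prelim}

The LSE must serve a known load $l>0$. It buys $q\ge0$ units a day ahead at price $\pi^{da}$, observes an information state $S$, and then obtains $y_S$ units of load reduction. Finally, wind energy $w\ge0$ arrives and the shortfall $(l-q-y_S-w)_+$ is bought at the real-time price $\pi^{rt}$.

\subsection{Model Uncertainties}
The state $S$ has a density on $[0,1]$. Given $S=s$, the wind has a density, with distribution function $P_s$, and the real-time price has mean $\bar\pi_s$. As is implicit in \cite{MKLPV}, $\pi^{da}$ and $\bar\pi_s$ are positive. Assumptions 1--3 are those of \cite{MKLPV} and hold throughout.

\begin{assumption}
\label{as:order}
Both $\bar\pi_s$ and, for each $z>0$, $P_s(z)$ are strictly decreasing in $s$. Given $S$, the variables $\pi^{rt}$ and $w$ are independent.
\end{assumption}

The \emph{marginal value} of the $t$-th unit of energy in state $s$ is
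\[
m_s(t)=\bar\pi_sP_s(l-t)\in[0,\bar\pi_0],\qquad t\in\mathbb{R}.
\]
It is continuous and nonincreasing in $t$. It vanishes for $t\ge l$ and is strictly decreasing in $s$ for $t<l$. Since $(l-u-w)_+=\int_u^\infty\I\{w\le l-t\}\,dt$, an LSE that has secured $u$ units has expected real-time cost
\[
G_s(u)=\E[\pi^{rt}(l-u-w)_+\mid S=s]=\int_u^\infty m_s(t)\,dt .
\]

\subsection{Decision Making of Players}
Both players take prices as given and minimize expected cost. A load reduction $y\in[0,l]$ causes the aggregator a disutility $\phi(y)$.

\begin{assumption}
\label{as:convex}
$\phi$ is twice differentiable and $\phi''>0$.
\end{assumption}

The aggregator's \emph{supply curve} is
\[
X(v)=\arg\min_{0\le z\le l}\,[\phi(z)-vz].
\]
It equals $0$ for $v\le\phi'(0)$, equals $l$ for $v\ge\phi'(l)$, and is the inverse of $\phi'$ in between. Thus it is continuous and nondecreasing.

\begin{assumption}
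\label{as:da}
$\pi^{da}<\E[m_S(0)]$.
\end{assumption}

Let $q_{ndr}\in(0,l)$ be the least solution of $\E[m_S(q)]=\pi^{da}$. This is an optimal purchase when there is no demand response. The \emph{system cost} of decisions $q$ and $\{y_s\}$ is
\begin{equation}
\label{eq:system}
\pi^{da}q+\E[\phi(y_S)+G_S(q+y_S)].
\end{equation}

\section{Spot Markets with Contingent Prices}
\label{sec:spot}

In the spot market, load reduction trades in state $s$ at a price $\pi^{in}_s$.

\begin{definition}[Competitive Equilibrium with Contingent Prices]
Prices $\{\pi^{in}_s\}$ and decisions $q\ge0$, $y_s\in[0,l]$ form a competitive equilibrium if the decisions minimize the LSE's cost $\pi^{da}q+\E[\pi^{in}_Sy_S+G_S(q+y_S)]$ and, in every state, $y_s$ minimizes both $\pi^{in}_sy+G_s(q+y)$ and $\phi(y)-\pi^{in}_sy$ on $[0,l]$.
\end{definition}

\begin{theorem}
\label{thm:spot}
(a) The spot market has a competitive equilibrium.
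(b) Every competitive equilibrium minimizes the system cost \eqref{eq:system}, and its $y_s$ minimizes $\phi(y)+G_s(q+y)$ on $[0,l]$ for every $s$.
\end{theorem}

See Section~\ref{pf:spot} for the proof.

\section{Options Markets and Competitive Equilibrium}
\label{sec:options}

\subsection{Options Market}

Together with $q$, the LSE now buys $x\ge0$ options at price $\pi^o\ge0$. After seeing $S$ it may exercise any part of them at the strike price $k\ge0$ (written $\pi^{sp}$ in \cite{MKLPV}). Its expected cost is
\begin{multline*}
\tilde J^{LSE}(q,x)=\pi^{da}q+\pi^ox\\
+\E\Big[\min_{0\le y\le x}\{ky+G_S(q+y)\}\Big].
\end{multline*}
Let $y_s$ be the amount exercised in state $s$, and let
\[
\rho=\Prob(y_S=x)
\]
be the probability of full exercise.

An aggregator that offers $z$ options and expects to deliver $y_s(z)$ has cost
\begin{equation}
\label{eq:agg0}
\tilde J^{agg}(z)=\E[\phi(y_S(z))-ky_S(z)]-\pi^oz.
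\end{equation}
In \cite[proof of Lemma~3]{MKLPV}, the aggregator takes the states of full exercise as given. It delivers $y_s(z)=z$ in those states and $y_s(z)=y_s$ in the others. With this model,
\begin{equation}
\label{eq:agg}
\tilde J^{agg}(z)=\rho\,[\phi(z)-kz]-\pi^oz+\text{constant}.
\end{equation}

\begin{definition}[Competitive Equilibrium for Options Market]
Prices $\pi^o,k$ and decisions $q,x,\{y_s\}$ form a competitive equilibrium if $(q,x)$ minimizes $\tilde J^{LSE}$ on $[0,\infty)^2$, each $y_s$ minimizes $ky+G_s(q+y)$ on $[0,x]$, and $x$ minimizes $\tilde J^{agg}$ on $[0,l]$.
\end{definition}

We can now state the main theorem.

\begin{theorem}
\label{thm:options}
(a) The options market has a competitive equilibrium. If $0\le\phi'(0)<\pi^{da}$, then for every $\theta\in(0,1]$ it has one with $x>0$, $\pi^o>0$ and $\rho=\theta$.

(b) At every competitive equilibrium,
\begin{equation}
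\label{eq:rule}
y_s=\begin{cases}
0,&\text{if } m_s(q)<k,\\
x,&\text{if } m_s(q+x)>k,\\
l-q-P_s^{-1}(k/\bar\pi_s),&\text{otherwise.}
\end{cases}
\end{equation}
Moreover,
\begin{align}
\pi^{da}&=\E[m_S(q+y_S)],\label{eq:e1}\\
\pi^o+k\rho&=\E[m_S(q+y_S)\,\I\{y_S=x\}],\label{eq:e2}\\
\pi^o+k\rho&=\phi'(x)\rho,\label{eq:e3}
\end{align}
where \eqref{eq:e1} holds if $q>0$, \eqref{eq:e2} holds if $x>0$, and \eqref{eq:e3} holds if $0<x<l$, or if $x=l$ and $k>0$.
\end{theorem}

The last case of \eqref{eq:rule} says that $m_s(q+y_s)=k$, and is read this way if $P_s$ is not invertible. The proof is in Section~\ref{pf:options}. The parameter $\theta$ accounts for the degree of freedom noted in \cite{MKLPV}.

The provisos on \eqref{eq:e1}--\eqref{eq:e3} do not appear in \cite{MKLPV}. The next proposition shows that the unqualified equations are always true of some equilibrium, but need not be true of all.

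\begin{proposition}
\label{prop:scope}
(a) Some competitive equilibrium satisfies all of \eqref{eq:e1}--\eqref{eq:e3}.
(b) If $0\le\phi'(0)<\pi^{da}$ and $\phi'(q_{ndr})>\bar\pi_0$, the equilibria constructed for Theorem~\ref{thm:options}(a) all do.
(c) There are instances with an equilibrium at which $q=0$ and \eqref{eq:e1} fails, and instances with one at which $x=0$ and both \eqref{eq:e2} and \eqref{eq:e3} fail.
\end{proposition}

The cost \eqref{eq:agg0} admits a second natural reading. Call the aggregator \emph{anticipating} if $y_s(z)$ is the amount that the LSE would exercise when holding $q$ units of energy and $z$ options. In this model the LSE breaks ties by exercising the largest optimal amount.

\begin{proposition}
\label{prop:anticipate}
With an anticipating aggregator, there is a competitive equilibrium with $\pi^o=0$, and it has $x>0$ if $\phi'(0)<\pi^{da}$. Theorem~\ref{thm:options}(b) holds at every equilibrium with $k>0$.
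\end{proposition}

The propositions are proved in Sections~\ref{pf:scope} and~\ref{pf:anticipate}.

\subsection{Redesign of Options Market}

The redesign in \cite{MKLPV} fixes $l'\in[0,l]$ and requires $q=l'-x$. Let $y_s(x)$ be the largest optimal exercise at $(l'-x,x)$; it satisfies \eqref{eq:rule}. A competitive equilibrium is now a pair of prices and a quantity $x$ that minimizes on $[0,l']$ both $\tilde J^{LSE}(l'-x,x)$ and the cost \eqref{eq:agg0} formed with this $y_s(\cdot)$. The system cost is
\[
W(x)=\pi^{da}(l'-x)+\E\big[\phi(y_S(x))+G_S(l'-x+y_S(x))\big].
\]

\begin{theorem}
\label{thm:redesign}
Let $l'\in[0,l]$.
(a) If $0\le k\le\min\{\pi^{da},\phi'(0)_+\}$, then $W$ is convex and there is a competitive equilibrium with strike price $k$.
(b) At every competitive equilibrium, whatever the strike price, $x$ minimizes $W$ on $[0,l']$.
\end{theorem}

See Section~\ref{pf:redesign} for the proof. The objective printed in \cite[Theorem~3]{MKLPV} also contains the strike payment, but the accompanying text and proof concern the system cost, in which that payment cancels. The choice $k=0$ is always covered by (a). There the two objectives coincide, and so do the two models of the aggregator.

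\section{Case Studies}
\label{sec:case}

\noindent 1. \emph{An Exact Example:}
Let $l=1$, $\pi^{da}=13$ and $\phi(y)=28y^2$, and let $S$ be uniform. Take $\bar\pi_s=64\sqrt{2-s}$ and $P_s(z)=z\sqrt{2-s}/2$ on $[0,1]$, continued by an exponential tail of rate one. Then $m_s(t)=32(2-s)(1-t)$ on $[0,1]$. For $\theta=1/2$, the scalar equation of Section~\ref{pf:options} has the root $r=3/4$, which gives
\[
k=12,\qquad \pi^o=1,\qquad x=\tfrac14,\qquad q=\tfrac12 .
\]
The LSE exercises $y_s=\min\{\frac14,\frac12-\frac{3}{8(2-s)}\}$. Both sides of \eqref{eq:e1} equal $13$, and both sides of \eqref{eq:e2} and \eqref{eq:e3} equal $7$.

This example also separates the two models of the aggregator. By offering $z=1$, an anticipating aggregator would collect $3/4$ more in option payments, while its other costs would rise by at most $11/64$. Proposition~\ref{prop:anticipate} therefore uses different prices.

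\smallskip
\noindent 2. \emph{The Data of \cite{MKLPV}:}
That study uses $\phi(y)=15y+15y^2$, $\pi^{da}=26.76$ and $\bar\pi_0=31.71$, and reports $q_{ndr}=1.35$. Since $\phi'(0)=15$ and $\phi'(1.35)=55.5$, these values meet the conditions of Proposition~\ref{prop:scope}(b).

\section{Conclusion}
\label{sec:conclusion}

Once the probability of full exercise is fixed, finding an equilibrium of the options market reduces to solving one explicit scalar equation. The formula for the LSE's cost that verifies this equilibrium also gives the equilibrium equations. We have not determined when an anticipating aggregator admits an equilibrium with a positive option price.

\begin{thebibliography}{9}
\bibitem{MKLPV}
D.~Muthirayan, D.~Kalathil, S.~Li, K.~Poolla, and P.~Varaiya, ``Selling demand response using options,'' arXiv:1906.01069.

\bibitem{GV}
T.~W. Gedra and P.~P. Varaiya, ``Markets and pricing for interruptible electric power,'' Univ. of California, Berkeley, Memo. UCB/ERL/IGCT M91/11, 1991.

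\bibitem{KO}
R.~Kamat and S.~S. Oren, ``Exotic options for interruptible electricity supply contracts,'' \emph{Operations Research}, vol.~50, no.~5, pp.~835--850, 2002.

\bibitem{VWB}
P.~P. Varaiya, F.~F. Wu, and J.~W. Bialek, ``Smart operation of smart grid: Risk-limiting dispatch,'' \emph{Proc. IEEE}, vol.~99, no.~1, pp.~40--57, 2011.

\bibitem{RBVW}
R.~Rajagopal, E.~Bitar, P.~Varaiya, and F.~Wu, ``Risk-limiting dispatch for integrating renewable power,'' \emph{Int. J. Electrical Power \& Energy Systems}, vol.~44, no.~1, pp.~615--628, 2013.

\bibitem{CELSY}
F.~Cheng, M.~Ettl, G.~Lin, M.~Schwarz, and D.~D. Yao, ``Flexible supply contracts via options,'' IBM Research Report RC22412, 2002.

\bibitem{MS}
V.~Mart\'{\i}nez-de-Alb\'eniz and D.~Simchi-Levi, ``Competition in the supply option market,'' \emph{Operations Research}, vol.~57, no.~5, pp.~1082--1097, 2009.

\bibitem{FP}
F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. New York: Springer, 2003.
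\end{thebibliography}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:spot}}
\label{pf:spot}
\begin{proof}
(a) For $q\in[0,l]$, let $y_s$ minimize $\phi(y)+G_s(q+y)$ on $[0,l]$, and set $\pi^{in}_s=m_s(q+y_s)$. The minimizer is unique, hence continuous in $q$, and it is monotone in $s$. By bounded convergence, $\min\{q,\pi^{da}-\E[\pi^{in}_S]\}$ is continuous in $q$. It is nonpositive at $0$ and positive at $l$. Choose $q$ to be a zero.

The convex function $\phi(y)-\pi^{in}_sy$ has the same derivative at $y_s$ as $\phi(y)+G_s(q+y)$, so $y_s$ is optimal for the aggregator. With $u_s=q+y_s$, the LSE's cost at these prices is
\[
(\pi^{da}-\E[\pi^{in}_S])\,q+\E[\pi^{in}_Su_S+G_S(u_S)].
\]
The first term has a nonnegative coefficient and equals zero. The second is minimal in every state, because $G_s$ is convex and $G_s'(u_s)=-\pi^{in}_s$. So the decisions are optimal for the LSE.

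(b) The payments cancel when the two players' costs are added, both in expectation and in each state. A common minimizer of the two costs minimizes their sum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:options}}
\label{pf:options}
\begin{proof}
\emph{Step 1: The LSE's cost.}
The function $ky+G_s(q+y)$ has the continuous nondecreasing derivative $k-m_s(q+y)$, so its minimizers on $[0,x]$ are given by \eqref{eq:rule}. Under that rule, each unit $t\in(q,q+x)$ costs $\min\{m_s(t),k\}$. Each later unit costs $m_s(t)=\min\{m_s(t),k\}+(m_s(t)-k)_+$. Hence
\begin{multline}
\label{eq:split}
\tilde J^{LSE}(q,x)=\pi^{da}q+\pi^ox+\int_q^\infty\E[\min\{m_S(t),k\}]\,dt\\
+\int_{q+x}^\infty\E[(m_S(t)-k)_+]\,dt.
\end{multline}
Both integrands are continuous and nonincreasing. So $\tilde J^{LSE}$ is convex and continuously differentiable, with
\begin{equation}
\label{eq:grad}
\begin{aligned}
\partial_q\tilde J^{LSE}&=\pi^{da}-H,\\
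\partial_x\tilde J^{LSE}&=\pi^o-\E[(m_S(q+x)-k)_+],
\end{aligned}
\end{equation}
where $H=\E[\min\{m_S(q),k\}+(m_S(q+x)-k)_+]$.

\smallskip
\emph{Step 2: Existence.}
Fix $\theta\in(0,1]$ and choose $\sigma\in[0,1]$ with $\Prob(S\le\sigma)=\theta$. For $r\in[0,l]$ define, in turn,
\begin{equation}
\label{eq:construct}
\begin{aligned}
k&=m_\sigma(r), &\quad \pi^o&=\E[(m_S(r)-k)_+],\\
x&=X(k+\pi^o/\theta), &\quad q&=r-x,
\end{aligned}
\end{equation}
and put
\[
F(r)=\min\{q,\ \pi^{da}-H\}.
\]
By bounded convergence, $F$ is continuous. At $r=0$ we have $q\le0$, so $F(0)\le0$. At $r=l$ we have $q\ge0$ and $k=H=0$, so $F(l)\ge0$. Choose $r$ with $F(r)=0$.

By \eqref{eq:grad}, $q$ and $\partial_q\tilde J^{LSE}$ are nonnegative and one of them is zero, while $\partial_x\tilde J^{LSE}=0$. By convexity, $(q,x)$ is optimal for the LSE. Let it exercise the largest optimal amount, so that $y_s=x$ exactly when $x=0$ or $m_s(r)\ge m_\sigma(r)$. Then $\rho\ge\theta$, and by \eqref{eq:agg} the aggregator's best offer is $X(k+\pi^o/\rho)$. This equals $x$ in every case:
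\begin{itemize}
\item if $x>0$ and $r<l$, because $m_s(r)$ is strictly decreasing in $s$, so that $\rho=\theta$;
\item if $r=l$, because $\pi^o=0$;
\item if $x=0$, because $X$ is nondecreasing and $\rho\ge\theta$.
\end{itemize}
Thus \eqref{eq:construct} is a competitive equilibrium.

Now suppose that $0\le\phi'(0)<\pi^{da}$, and write $v=k+\pi^o/\theta$. Since $q\le r$,
\begin{equation}
\label{eq:bounds}
\E[m_S(r)]\le H\le k+\pi^o\le v.
\end{equation}
As $H\le\pi^{da}$, Assumption~\ref{as:da} gives $r>0$. If $x=0$, then $q>0$, so $v\ge H=\pi^{da}>\phi'(0)$, contradicting $X(v)=0$. Hence $x>0$. This forces $v>\phi'(0)\ge0$, and so $r<l$. We are therefore in the first case, where $\rho=\theta$. Also $\pi^o>0$, because $m_s(r)>k$ for $s<\sigma$.

\smallskip
\emph{Step 3: The equations.}
Take any equilibrium. In each of the three cases of \eqref{eq:rule},
\[
m_s(q+y_s)=\min\{m_s(q),k\}+(m_s(q+x)-k)_+
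\]
and, if $x>0$,
\[
(m_s(q+y_s)-k)\,\I\{y_s=x\}=(m_s(q+x)-k)_+ .
\]
So \eqref{eq:e1} and \eqref{eq:e2} say that the derivatives \eqref{eq:grad} vanish, as they must when $q>0$ and $x>0$, respectively. Likewise, \eqref{eq:e3} says that the derivative of \eqref{eq:agg} vanishes at $x$, as it must when $0<x<l$. If $x=l$ and $k>0$, then $m_s(q+x)=0<k$ for all $s$, so $\rho=0$ and \eqref{eq:e3} coincides with \eqref{eq:e2}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scope}}
\label{pf:scope}
\begin{proof}
(a) Take $k>\bar\pi_0$, $\pi^o=0$, $q=q_{ndr}$ and $x=l/2$. Both derivatives \eqref{eq:grad} vanish. No option is exercised, so $\rho=0$ and \eqref{eq:agg} is constant. This is an equilibrium, although a degenerate one, and Theorem~\ref{thm:options}(b) gives all three equations.

(b) By \eqref{eq:bounds}, $\E[m_S(r)]\le\pi^{da}$, so $r\ge q_{ndr}$. Also
\[
v=\E[m_S(r)\mid S\le\sigma]\le\bar\pi_0<\phi'(q_{ndr}),
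\]
so $x<q_{ndr}$. Hence $q>0$ and $0<x<l$.

(c) Suppose that $\phi'(l)<\pi^{da}$, and take the equilibrium \eqref{eq:construct}. If \eqref{eq:e1} held, then $v\ge H=\pi^{da}>\phi'(l)$. This would give $x=r=l$ and hence $v=0$, a contradiction. So \eqref{eq:e1} fails, and necessarily $q=0$.

Suppose instead that $\phi'(0)>\bar\pi_0$. Take $\bar\pi_0<k<\phi'(0)$, $\pi^o=0$, $q=q_{ndr}$ and $x=0$. Both derivatives \eqref{eq:grad} vanish and \eqref{eq:agg} is increasing, so this is an equilibrium. Here \eqref{eq:e2} reads $k=\pi^{da}$ and \eqref{eq:e3} reads $k=\phi'(0)$. Both are false.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:anticipate}}
\label{pf:anticipate}
\begin{proof}
Let $\psi(y)=\phi(y)-ky$, and let $d_s$ be the largest minimizer of $ky+G_s(q+y)$ on $[0,l]$. By convexity $y_s(z)=\min\{z,d_s\}$, so
\[
\tilde J^{agg}(z)=\E[\psi(\min\{z,d_S\})]-\pi^oz .
\]
In \eqref{eq:construct}, take $\sigma=0$, so that $\pi^o=0$, and set $x=X(k)$. As before, $F$ has a zero, at which $(q,x)$ is optimal for the LSE. The function $\psi$ decreases on $[0,x]$ and increases on $[x,l]$, so $\min\{x,d_s\}$ minimizes it on $[0,d_s]$. The offer $z=x$ is therefore optimal in every state. If $\phi'(0)<\pi^{da}$, the argument after \eqref{eq:bounds}, with $v=k$, gives $x>0$.

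In Theorem~\ref{thm:options}(b), only \eqref{eq:e3} for $0<x<l$ involves the aggregator's optimality. For such $x$, the equality $d_s=x$ forces $m_s(q+x)=k>0$, which holds for at most one $s$. The uniformly Lipschitz functions $z\mapsto\psi(\min\{z,d_S\})$ are thus almost surely differentiable at $x$, with derivative $\psi'(x)\I\{y_S=x\}$. Hence $\tilde J^{agg}$ has derivative $\rho\psi'(x)-\pi^o$ at $x$, and its vanishing is \eqref{eq:e3}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:redesign}}
\label{pf:redesign}
\begin{proof}
Write the costs of the LSE and the aggregator as $L(x)+\pi^ox$ and $A(x)-\pi^ox$. Their sum is $W$, which proves (b).

For (a), formula \eqref{eq:split} shows that $L$ is convex, with
\[
L'(x)=\E[\min\{m_S(l'-x),k\}]-\pi^{da}\le0 .
\]
Let $b_s$ be the length of the interval $\{t\in[0,l']:m_s(t)<k\}$. Then $y_s(x)=(x-b_s)_+$, so $A(x)=\E[\psi((x-b_S)_+)]$, where $\psi(y)=\phi(y)-ky$. If $k\le\phi'(0)$, then $\psi$ is convex and nondecreasing, so $A$ is convex. If $k=0$, then $b_s=0$ and $A=\phi$. In either case $A$ and $W=L+A$ are convex and continuous.

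Let $x^*$ minimize $W$ on $[0,l']$, and set $\pi^o=-L'(x^*)\ge0$. The LSE's cost has derivative zero at $x^*$. The aggregator's cost has the same one-sided derivatives at $x^*$ as $W$. Both costs are convex, so $x^*$ minimizes both.
\end{proof}

\end{document}
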